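\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Lcov}{\mathcal{L}_{\mathrm{cov}}}
\newcommand{\Leff}{\mathcal{L}_{\mathrm{eff}}}
\newcommand{\ah}{\hat{\alpha}}

\title{A Counting Proof of the PAC-Bayes Coverage Certificate\\ for Learned Inductive Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inductive conformal prediction (ICP) turns a score function into prediction sets by thresholding it at an order statistic of the calibration scores. The usual coverage guarantee is lost if the score is trained on the calibration data. Sharma et al.\ (2023) restored it with a PAC-Bayes bound, which they derived from the Beta law of conformal coverage, the Donsker--Varadhan formula, convexity of the binary relative entropy, and Stirling's approximation. In this work, we prove the same bound, with the same constant, using none of these. The proof counts the ways in which the sample can split around its threshold and then applies H\"older's inequality once. It also shows that the KL divergence in the bound can be lowered to a R\'enyi divergence of order less than one. We complete the picture with a treatment of tied scores and a short proof of the companion bound on efficiency.
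\end{abstract}

\section{Introduction}

A prediction set is useful when it is small and usually contains the true label. ICP \citep{vovk2005} guarantees the second property for any score function fixed before calibration. Obtaining the first often calls for training the score, and when data are scarce one would like to train and calibrate on the same examples.

\citet{sharma2023} showed that this is possible. Their main theorem bounds the miscoverage of a randomized conformal predictor uniformly over all posterior distributions on the score parameters. The obstacle they identify is that the threshold depends on the whole sample, so the coverage events of different examples are dependent. They overcome it by importing the exact distribution of the miscoverage rate. However, the threshold is the score of a \emph{single} example. If we fix a candidate for that example, the other examples fall above or below it independently. This observation is all the probability that is needed before Markov's inequality.

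\paragraph{Contributions:}
\begin{enumerate}
\item We give a self-contained proof of the coverage bound of \citet[Theorem~1]{sharma2023}. It consists of a count (Lemma~\ref{lem:count}) and one chain of inequalities, \eqref{eq:chain}. The distribution of the miscoverage rate is never computed.
\item We read off two refinements from the proof: a R\'enyi version of the bound, and an upper bound on miscoverage that remains valid when scores can tie.
\item We reprove their efficiency bound, with its constants, from Hoeffding's lemma. This removes its dependence on McDiarmid's inequality and on an external uniform convergence result.
\end{enumerate}

\section{Background: Inductive Conformal Prediction}
\label{sec:background}

Let $D_N=(z_1,\dots,z_N)$, with $N\ge2$, be i.i.d.\ examples $z_i=(x_i,y_i)$ from a distribution $\mathcal D$. Let $s(z;\theta)$ be a real-valued score, jointly measurable in the example $z$ and a parameter $\theta$. Fix $\ah\in(0,1)$ with $N>1/\ah-1$, and put
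\[
k:=\lfloor (N+1)\ah\rfloor\in\{1,\dots,N\},\qquad a:=\frac{k-1}{N-1}.
\]
ICP predicts the set $C(x;\tau,\theta)=\{y: s((x,y);\theta)\le\tau\}$. Its threshold $\tau=\tau^*_\theta$ is the $\lceil (N+1)(1-\ah)\rceil$-th smallest calibration score, that is, the \emph{$k$-th largest}. The miscoverage rates of a parameter $\theta$ and of a distribution $Q$ over parameters are
\[
U_\theta:=\pr_{z\sim\mathcal D}\big(s(z;\theta)>\tau^*_\theta\big),\qquad \Lcov(Q):=\E_{\theta\sim Q}[U_\theta].
\]
Both are functions of $D_N$. We say that there are \emph{no ties} if, for each $\theta$, the $N$ calibration scores are almost surely distinct.

The quantities in the coverage bound are conveniently written in terms of
\[
w(u):=u^{k-1}(1-u)^{N-k},\qquad M:=N\binom{N-1}{k-1},\qquad B(N):=M\,w(a),
\]
with the conventions $0^0=1$ and $1/0=\infty$. The function $Mw$ is the $\mathrm{Beta}(k,N+1-k)$ density, so $B(N)$ is exactly the constant of \citet{sharma2023}. Since $(N-1)a=k-1$, the definition $\kl(a\|u)=a\log\frac au+(1-a)\log\frac{1-a}{1-u}$ reads
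\begin{equation}
\label{eq:kl}
(N-1)\,\kl(a\|u)=\log\frac{w(a)}{w(u)},\qquad u\in[0,1].
\end{equation}

\section{Related Work}

{\bf Learned conformal predictors.} \citet{stutz2022} and \citet{bai2022} train score functions to shrink prediction sets. Theorems~\ref{thm:cov} and~\ref{thm:eff} below, and the budget in Corollary~\ref{cor:budget}, are due to \citet{sharma2023}. Theirs is the only earlier proof of the coverage bound that we know. It evaluates an exponential moment by integrating against the Beta law of $U_\theta$, taken from \citet{vovk2012}. Our Lemma~\ref{lem:count} bounds the same moment directly from the definition of the threshold.

{\bf Sample compression.} Conditioning on the few examples that determine a predictor is the basic argument of sample compression \citep{littlestone1986,floyd1995}. It also underlies the textbook derivation of the density of an order statistic. \citet{osullivan2025} and \citet{calafiore2026} relate conformal calibration of a fixed score to compression through scenario optimization. Closest in spirit to our count is the PAC-Bayes theorem for sample-compressed classifiers of \citet{laviolette2007}. Using that theorem with a uniform prior on the threshold example would cost at least $\log N$ on top of its own logarithmic term, so it would not give the constant $B(N)\le N$.

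{\bf PAC-Bayes proof techniques.} Averaging over the prior and applying Markov's inequality is the standard PAC-Bayes step, and we keep it. Taking the expected reciprocal of the probability of the observed outcome is a device from \citet{langford2005}; see also \citet{maurer2004}. \citet{begin2016} use H\"older's inequality to change measure, obtaining R\'enyi divergences of order greater than one. We apply it to $N$ factors, so that a single step both changes the measure and averages the miscoverage. We have not seen this form elsewhere. For PAC-Bayes bounds that improve on the KL divergence by other means, see \citet{kuzborskij2024}.

\section{PAC-Bayes Generalization Bounds by Counting}

We begin with the main theorem. Throughout, $P$ is a prior over $\theta$ that does not depend on $D_N$.

\begin{theorem}[Coverage Bound of Sharma et al.]
\label{thm:cov}
In the setting of Section~\ref{sec:background}, suppose there are no ties, and let $\delta\in(0,1)$. With probability greater than $1-\delta$ over $D_N$, every distribution $Q$ satisfies
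\begin{equation}
\label{eq:main}
\kl\left(\frac{k-1}{N-1}\,\middle\|\,\Lcov(Q)\right)\le\frac{\KL(Q\|P)+\log\big(B(N)/\delta\big)}{N-1}.
\end{equation}
Moreover, $B(N)\le4\sqrt{N/(\ah(1-\ah))}$.
\end{theorem}

The absence of ties is implicit in the original, where it enters through the Beta law. It cannot simply be dropped: a constant score has $\Lcov(P)=0$, which makes the left side of \eqref{eq:main} infinite for $k\ge2$. Corollary~\ref{cor:ties} shows that the upper bound on miscoverage holds regardless.

The full proof is in App.~\ref{app:proofs}. Both of its steps rest on the decomposition $N=(k-1)+(N-k)+1$. First, there are $M$ ways to designate $k-1$ examples above the threshold, $N-k$ below it, and one at it. Each contributes at most $1$ to the mean of $1/w(U_\theta)$. Second, with $q=dQ/dP$, the function $1/q$ is a product of $k-1$ copies of $U_\theta$, $N-k$ copies of $1-U_\theta$, and one copy of $1/(q\,w(U_\theta))$. H\"older's inequality for this product gives \eqref{eq:main}. Table~\ref{tab:compare} compares the two proofs.

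\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{sharma2023} & This paper\\
\midrule
Distribution of $U_\theta$ & Beta law (cited) & not needed\\
Moment for fixed $\theta$ & integral against that law & $M$ events, each contributing $\le1$\\
High-probability event & Markov & Markov\\
From $P$ to $Q$ & Donsker--Varadhan (cited) & Jensen and H\"older, line \eqref{eq:chain}\\
From $U_\theta$ to $\Lcov(Q)$ & convexity of $\kl$ and Jensen & already done in \eqref{eq:chain}\\
Size of $B(N)$ & two-sided Stirling bounds & $\log x\le x-1$\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:cov}.}
\label{tab:compare}
\end{table}

We turn to efficiency. Let $\ell(z;\tau,\theta)$ be a measurable efficiency loss of the set $C(x;\tau,\theta)$, such as its normalized size. Put $\Leff(Q):=\E_{\theta\sim Q}\E_{z\sim\mathcal D}[\ell(z;\tau^*_\theta,\theta)]$.

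\begin{theorem}[Efficiency Bound of Sharma et al.]
\label{thm:eff}
Suppose that the score is bounded, $|s|\le\beta$, and that $\ell$ takes values in $[0,1]$ and is $L_\tau$-Lipschitz in $\tau$. Let $\gamma\in(0,1)$. With probability greater than $1-\gamma$ over $D_N$, every $Q$ satisfies
\[
\Leff(Q)\le\E_{\theta\sim Q}\left[\frac1N\sum_{i=1}^N\ell(z_i;\tau^*_\theta,\theta)\right]+\frac{2\beta L_\tau}{\sqrt N}+\sqrt{\frac{\KL(Q\|P)+\log(2N/\gamma)}{2(N-1)}}.
\]
\end{theorem}

The original proof controls a supremum over all thresholds, using a proposition of \citet{bai2022} and McDiarmid's inequality. We instead round the threshold to one of $\lceil\sqrt N\rceil$ values. The technique is standard; our observation is that its cost fits inside the stated constants. This proof is independent of the proof of Theorem~\ref{thm:cov}.

\section{Practical Consequences}

\subsection{Tied scores and the KL budget}

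Scores with atoms are common in classification. Because the count uses only the ordering of the scores, it extends to them by the usual random tie-breaking.

\begin{corollary}[Arbitrary Scores]
\label{cor:ties}
Allow ties. With probability greater than $1-\delta$, inequality \eqref{eq:main} holds for every $Q$ with $\Lcov(Q)\ge a$.
\end{corollary}

In particular, the constraint under which \citet{sharma2023} train the posterior is valid for all scores.

\begin{corollary}[KL Budget]
\label{cor:budget}
Allow ties, and let $\alpha\in(0,1)$ satisfy $\alpha\ge a$. With probability greater than $1-\delta$, we have $\Lcov(Q)\le\alpha$ for every $Q$ such that
\[
\KL(Q\|P)\le(N-1)\,\kl(a\|\alpha)-\log\big(B(N)/\delta\big).
\]
\end{corollary}

The condition $\alpha\ge a$ is also used in the original proof. It holds whenever $\ah\le\min(\alpha,1/2)$, because $a\le\ah+(2\ah-1)/(N-1)$.

\subsection{A smaller divergence}

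For $Q\ll P$ with density $q$, the R\'enyi divergence of order $1-1/N$ is
\[
\mathrm R_{1-1/N}(Q\|P):=-N\log\E_Q\big[q^{-1/N}\big].
\]
The first inequality in \eqref{eq:chain} says that this is at most $\KL(Q\|P)$. If we omit that inequality, the same proofs give Theorem~\ref{thm:cov} and both corollaries, for all $Q\ll P$, with $\mathrm R_{1-1/N}$ in place of $\KL$.

\section{Conclusion}

The PAC-Bayes coverage certificate for learned ICP follows from counting the splits of the sample around its threshold, together with the inequalities of Markov, Jensen and H\"older. The count explains the constant: $B(N)$ is the number of splits, $M$, times the largest conditional probability that a split can have, $w(a)$.

\textbf{Limitations.} As in the original, the data must be i.i.d., and the guarantee is an average over $\theta\sim Q$. The R\'enyi refinement gains nothing at $Q=P$, so it does not close the gap to the exact fixed-score bound of \citet[Prop.~2b]{vovk2012}.

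\textbf{Future work.} It is natural to ask whether the same count gives useful certificates for predictors with several jointly calibrated thresholds.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2022)]{bai2022}
Y.~Bai, S.~Mei, H.~Wang, Y.~Zhou, and C.~Xiong.
Efficient and differentiable conformal prediction with general function classes.
In \emph{Int.\ Conf.\ on Learning Representations}, 2022.

\bibitem[B\'egin et~al.(2016)]{begin2016}
L.~B\'egin, P.~Germain, F.~Laviolette, and J.-F. Roy.
PAC-Bayesian bounds based on the R\'enyi divergence.
In \emph{Int.\ Conf.\ on Artificial Intelligence and Statistics}, pages 435--444, 2016.

\bibitem[Calafiore(2026)]{calafiore2026}
G.~C. Calafiore.
Bridging conformal prediction and scenario optimization: Discarded constraints and modular risk allocation.
\emph{arXiv:2603.19396}, 2026.

\bibitem[Floyd and Warmuth(1995)]{floyd1995}
S.~Floyd and M.~Warmuth.
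Sample compression, learnability, and the Vapnik--Chervonenkis dimension.
\emph{Machine Learning}, 21:269--304, 1995.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kuzborskij et~al.(2024)]{kuzborskij2024}
I.~Kuzborskij, K.-S. Jun, Y.~Wu, K.~Jang, and F.~Orabona.
Better-than-KL PAC-Bayes bounds.
\emph{arXiv:2402.09201}, 2024.

\bibitem[Langford(2005)]{langford2005}
J.~Langford.
Tutorial on practical prediction theory for classification.
\emph{Journal of Machine Learning Research}, 6:273--306, 2005.

\bibitem[Laviolette and Marchand(2007)]{laviolette2007}
F.~Laviolette and M.~Marchand.
PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers.
\emph{Journal of Machine Learning Research}, 8:1461--1487, 2007.

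\bibitem[Littlestone and Warmuth(1986)]{littlestone1986}
N.~Littlestone and M.~Warmuth.
Relating data compression and learnability.
Technical report, University of California, Santa Cruz, 1986.

\bibitem[Maurer(2004)]{maurer2004}
A.~Maurer.
A note on the PAC Bayesian theorem.
\emph{arXiv:cs/0411099}, 2004.

\bibitem[O'Sullivan et~al.(2025)]{osullivan2025}
N.~O'Sullivan, L.~Romao, and K.~Margellos.
Bridging conformal prediction and scenario optimization.
\emph{arXiv:2503.23561}, 2025.

\bibitem[Sharma et~al.(2023)]{sharma2023}
A.~Sharma, S.~Veer, A.~Hancock, H.~Yang, M.~Pavone, and A.~Majumdar.
PAC-Bayes generalization certificates for learned inductive conformal prediction.
In \emph{Conf.\ on Neural Information Processing Systems}, 2023. arXiv:2312.04658.

\bibitem[Stutz et~al.(2022)]{stutz2022}
D.~Stutz, K.~Dvijotham, A.~T. Cemgil, and A.~Doucet.
Learning optimal conformal classifiers.
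In \emph{Int.\ Conf.\ on Learning Representations}, 2022.

\bibitem[Vovk(2012)]{vovk2012}
V.~Vovk.
Conditional validity of inductive conformal predictors.
In \emph{Asian Conf.\ on Machine Learning}, pages 475--490, 2012.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright.
\emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
Cambridge Univ.\ Press, 2019.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

We use H\"older's inequality in the form $\big(\E[(X_1\cdots X_N)^{1/N}]\big)^N\le\E[X_1]\cdots\E[X_N]$, for nonnegative integrable $X_1,\dots,X_N$. We start with the count.

\begin{lemma}[Counting Splits]
\label{lem:count}
If there are no ties, then $\E_{D_N}[1/w(U_\theta)]\le M$ for each fixed $\theta$.
\end{lemma}

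\begin{proof}
Write $s_i=s(z_i;\theta)$ and $p_i=\pr_{z\sim\mathcal D}(s(z;\theta)>s_i)$, so that $p_i$ depends only on $z_i$. For an index $i$ and a set $A$ of $k-1$ other indices, let $E_{i,A}$ be the event that $\{j:s_j>s_i\}=A$. There are $M$ such events, and since there are no ties, almost surely one of them occurs.

On $E_{i,A}$ the threshold is $s_i$, so $U_\theta=p_i$. Given $z_i$, the other scores exceed $s_i$ independently with probability $p_i$, so $\pr(E_{i,A}\mid z_i)=w(p_i)$. Hence
\[
\E\left[\frac1{w(U_\theta)}\right]\le\sum_{i,A}\E\left[\frac{\pr(E_{i,A}\mid z_i)}{w(p_i)}\right]\le M,
\]
where $0/0$ is read as $0$, since null events contribute nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $W=\E_{\theta\sim P}[1/w(U_\theta)]$. By Lemma~\ref{lem:count} and Tonelli's theorem, $\E[W]\le M$. By Markov's inequality, $\pr(W>M/\delta)<\delta$.

Fix a sample with $W\le M/\delta$, and any $Q$. We may assume that $Q$ has a density $q$ with respect to $P$, as otherwise $\KL(Q\|P)=\infty$. Since $W$ is finite, both $q$ and $w(U_\theta)$ are positive $Q$-almost surely, and
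\[
\frac1q=\underbrace{U_\theta\cdots U_\theta}_{k-1}\cdot\underbrace{(1-U_\theta)\cdots(1-U_\theta)}_{N-k}\cdot\frac1{q\,w(U_\theta)}.
\]
Under $Q$, these three kinds of factor have means $\Lcov(Q)$, $1-\Lcov(Q)$, and at most $W$. Jensen's inequality for the exponential, followed by H\"older's inequality, gives
\begin{equation}
\label{eq:chain}
e^{-\KL(Q\|P)}\le\Big(\E_Q\big[q^{-1/N}\big]\Big)^N\le w\big(\Lcov(Q)\big)\,W\le w\big(\Lcov(Q)\big)\,\frac M\delta.
\end{equation}
Thus $w(a)/w(\Lcov(Q))\le e^{\KL(Q\|P)}B(N)/\delta$. By \eqref{eq:kl}, this is \eqref{eq:main}.

\medskip
\emph{Size of $B(N)$.} For $0<u<1$, the inequality $\log x\le x-1$ gives
\[
\kl(a\|u)\le\frac{a^2}u+\frac{(1-a)^2}{1-u}-1=\frac{(u-a)^2}{u(1-u)}.
\]
By \eqref{eq:kl}, the probability density $Mw$ is therefore at least $B(N)/e$ wherever $(N-1)(u-a)^2<u(1-u)$. This quadratic inequality has leading coefficient $N$ and discriminant $d=1+4(N-1)a(1-a)$, so it defines a subinterval of $(0,1)$ of length $\sqrt d/N$. Hence $B(N)\le eN/\sqrt d$.

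To express this through $\ah$, let $m=\min(k-1,N-k)$. Then $d=1+4m\max(a,1-a)\ge1+2m$. Since $N\ah\le k+1$ and $N(1-\ah)\le N-k+1$, we have $N\ah(1-\ah)\le m+2\le2d$. The claim follows because $e\sqrt2<4$.
\end{proof}

This completes the proof of the main theorem. We now derive its corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:ties}]
Attach an independent uniform variable $\xi\in[0,1]$ to each example, including the test example, and order the pairs $(s(z;\theta),\xi)$ lexicographically. Lemma~\ref{lem:count} and the proof of \eqref{eq:main} used only that the scores are i.i.d., totally ordered, and almost surely distinct. They therefore apply to the pairs, whose associated quantities we mark with a tilde.

The $k$-th largest pair has first coordinate $\tau^*_\theta$, so $U_\theta\le\tilde U_\theta$ for every $\theta$. As $\kl(a\|\cdot)$ is increasing on $[a,1]$, inequality \eqref{eq:main} for $\tilde{\mathcal L}_{\mathrm{cov}}(Q)$ implies \eqref{eq:main} for $\Lcov(Q)$ whenever $\Lcov(Q)\ge a$. This conclusion does not involve the $\xi$'s. It thus holds for every $D_N$ with $\pr(\tilde W\le M/\delta\mid D_N)>0$, and such samples have probability at least $\pr(\tilde W\le M/\delta)>1-\delta$.
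\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Work on the event of Corollary~\ref{cor:ties}. If $Q$ is within the budget and $\Lcov(Q)>\alpha\ge a$, then \eqref{eq:main} gives $\kl(a\|\Lcov(Q))\le\kl(a\|\alpha)$. This is impossible, because $\kl(a\|\cdot)$ is strictly increasing on $[a,1]$.
\end{proof}

Finally, we prove the efficiency bound. We use Hoeffding's lemma \citep{hoeffding1963}: if $X\in[0,1]$, then $\E[e^{\lambda(\E X-X)}]\le e^{\lambda^2/8}$ for all real $\lambda$. The Gaussian averaging below is a standard way to pass to squares \citep[Ch.~2]{wainwright2019}.

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $\Delta_\theta(t)=\E_{z\sim\mathcal D}[\ell(z;t,\theta)]-\frac1N\sum_i\ell(z_i;t,\theta)$, which is $2L_\tau$-Lipschitz in $t$. Cut $[-\beta,\beta]$ into $\lceil\sqrt N\rceil$ equal intervals, and let $R_\theta$ be the maximum of $|\Delta_\theta|$ over their midpoints. Some midpoint lies within $\beta/\sqrt N$ of $\tau^*_\theta$, so
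\begin{equation}
\label{eq:round}
\Delta_\theta(\tau^*_\theta)\le R_\theta+2\beta L_\tau/\sqrt N.
\end{equation}
Fix $\theta$ and $t$, and let $g$ be an independent standard Gaussian. Hoeffding's lemma, applied to each of the $N$ examples conditionally on $g$, gives
\[
\E\big[e^{2(N-1)\Delta_\theta(t)^2}\big]=\E\big[e^{2\sqrt{N-1}\,g\,\Delta_\theta(t)}\big]\le\E\big[e^{(N-1)g^2/(2N)}\big]=\sqrt N.
\]
Summing over the midpoints, $V=\E_{\theta\sim P}[e^{2(N-1)R_\theta^2}]$ has mean at most $\lceil\sqrt N\rceil\sqrt N\le2N$. So $V\le2N/\gamma$ with probability greater than $1-\gamma$. On that event, for any $Q$ with $\KL(Q\|P)<\infty$ and $q=dQ/dP$, two applications of Jensen's inequality give
\[
2(N-1)\big(\E_Q[R_\theta]\big)^2-\KL(Q\|P)\le\E_Q\left[\log\frac{e^{2(N-1)R_\theta^2}}q\right]\le\log V\le\log\frac{2N}\gamma.
\]
Solving for $\E_Q[R_\theta]$ and substituting into the $Q$-average of \eqref{eq:round} proves the theorem.
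\end{proof}

\end{document}
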